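# AnInfoNCE: Quantifying the Gap Between a Small Loss and Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact minimizers of AnInfoNCE, a contrastive loss with learned weights, are known to recover anisotropic latents on the hypersphere. Training does not reach an exact minimizer, and data do not follow the model exactly. We determine how much of the guarantee survives. Let the latents lie on $\mathbb S^{d-1}$ with $d\ge3$, let the positives have concentration of order $\lambda$, and let the loss use $M$ negatives. If the loss is within $\varepsilon$ of optimal and the log density ratio is misspecified by at most $\tau$, then the latents and the normalized concentration matrix are recovered, up to an orthogonal map, with squared error
$$O\big((1+\lambda^{(d-1)/2}/M)\,\varepsilon+\tau^2\big).$$
The encoder may be any measurable function, the learned weights need no a priori bounds, and every term has the optimal order. We also treat in-batch negatives and find the sharp, slower rate for encoders that are wider than the latent space.

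## 1 INTRODUCTION

Contrastive Learning (CL) trains an encoder to pick the positive partner of an anchor out of a set of negatives (Oord et al., 2018). Zimmermann et al. (2021) showed that this recovers the ground-truth latents when positives are isotropic perturbations on a hypersphere. Rusak et al. (2025) allowed an unknown diagonal concentration matrix $\Lambda$ and introduced AnInfoNCE, which learns a matrix $\hat\Lambda$ along with the encoder. Their main theorem (Thm. 3.1) says that every global minimizer recovers $\Lambda$ up to a permutation, and the latents up to that permutation and a block-orthogonal map.

That theorem gives no information about a model whose loss is slightly above the minimum. It requires exactly uniform negatives, although in-batch negatives are in general not uniform under anisotropy. It also holds equally for every number of negatives, whereas the accompanying experiments show that the batch must grow with the dimension and the concentration.

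We address these three points with one quantitative theorem. The difficulty is that, at concentration $\lambda$, positives reveal distances only at scale $\lambda^{-1/2}$. Local errors could accumulate, the encoder could fold the sphere, and wrong weights could compensate for a wrong encoder. Our **contributions**:

- We bound the recovery error linearly in the excess loss, with explicit dependence on the concentration, the number of negatives and the misspecification (§3.2). The theorem of Rusak et al. is the case of zero error.
- We extend the guarantee to in-batch negatives (§3.3) and to wide encoders (§3.4).
- We prove matching lower bounds. In particular, the loss is stable uniformly in $\lambda$ exactly when $M$ is at least of order $\lambda^{(d-1)/2}$, provided $d\ge3$ (§4).

## 2 BACKGROUND

**Exact Identifiability.** The usual argument shows that an optimal similarity equals the log density ratio of positives and negatives, and then solves a functional equation (Zimmermann et al., 2021; Rusak et al., 2025). Matthes et al. (2023) accommodate non-uniform marginals through additional learned terms. Zaliaduonis et al. (2026) treat measurable encoders and restricted support. Vock et al. (2026) identify the optima of a weighted InfoNCE loss with solutions of a distance geometry problem. These results characterize exact optima.

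**Approximate Identifiability.** In general softmax models, a small Kullback–Leibler (KL) divergence does not imply similar representations (Nielsen et al., 2025). It does if the probabilities are bounded below, with constants that deteriorate with that bound (Nielsen et al., 2026). Here the positive conditional is exponentially small in $\lambda$ on most of the sphere. Gupta et al. (2026) obtain approximate isometries by assuming that similarity kernels nearly agree, and Buchholz and Schölkopf (2024) assume a nearly isometric generator. The closest result is Thm. 3 of Klindt et al. (2026), an explicit recovery bound for LeJEPA. It assumes isotropic Gaussian latents and transitions and an approximately whitened encoder, and it involves neither learned weights nor negatives.

**Geometric Rigidity.** Maps whose derivatives are nearly rotations are close to a single isometry. This holds in Euclidean space (Friesecke et al., 2002), on spheres (Luckhaus and Zemas, 2021) and on compact manifolds (Conti et al., 2024). We borrow the strategy of compactness followed by linearization from this literature. Its theorems do not apply directly, because our maps have no derivatives, need not preserve orientation, and take values in an unknown ellipsoid that may degenerate. Our use of positive definite kernels follows the analysis of uniformity by Wang and Isola (2020). Other tools are credited where they appear.

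## 3 STABLY IDENTIFIABLE ANISOTROPIC CL

### 3.1 Setup and Intuition

Let $\mathcal Z=\mathbb S^{d-1}$, $d\ge2$, carry the uniform probability measure $\sigma$. All densities refer to $\sigma$. We write $|v|_B^2=v^\top Bv$, use $|\cdot|$ for the Euclidean and Frobenius norms, and use $\|\cdot\|$ for $L^2$ norms. For a generator $g$ and an encoder $f$, put $h=f\circ g$. The AnInfoNCE loss is
$$\mathcal L(f,\hat\Lambda)=\mathbb E\left[-\ln\frac{e^{-|h(z^+)-h(z)|^2_{\hat\Lambda}}}{e^{-|h(z^+)-h(z)|^2_{\hat\Lambda}}+\sum_{i=1}^Me^{-|h(z_i^-)-h(z)|^2_{\hat\Lambda}}}\right].$$

**Assumption 1** (Approximate anisotropic CL). Let $\kappa,\lambda\ge1$ and $\varepsilon,\tau\ge0$. The **data generating process (DGP)** satisfies:

i) $\Lambda$ is symmetric, with eigenvalues in $[\lambda/\kappa,\kappa\lambda]$.

ii) The anchor $z$ has density at least $1/\kappa$.

iii) Given $z$, the positive and the $M\ge1$ negatives are independent. Each negative has density $q(\cdot|z)$ with values in $[1/\kappa,\kappa]$.

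iv) The positive has density $p(y|z)\propto q(y|z)\,e^{-|y-z|_\Lambda^2+b(z,y)}$, where $|b|\le\tau$.

v) $g:\mathcal Z\to\mathcal X$ is a continuous bijection onto a subset of a Euclidean space.

The **model** satisfies:

vi) $f:\mathcal X\to\mathbb S^{d-1}$ is measurable, and $\hat\Lambda$ is positive definite.

vii) $\mathcal L(f,\hat\Lambda)\le\mathcal L(g^{-1},\Lambda)+\varepsilon$.

Condition vii) holds for every $\varepsilon$-minimizer over a class containing the ground truth. We call the DGP *exact* if anchors and negatives are uniform and $b=0$. With diagonal matrices, this is the setting of Rusak et al. We measure recovery by
$$\operatorname{Err}=\min\Big\{1,\ \min_{O\in\mathrm O(d)}\Big(\|h-Oz\|^2+\lambda^{-2}|O^\top\hat\Lambda O-\Lambda|^2\Big)\Big\},$$
and we define the *effective excess loss*
$$\bar\varepsilon=\Big(1+\frac{\lambda^{(d-1)/2}}{M}\Big)\varepsilon+\tau^2 .$$
The factor has a simple meaning. A negative competes with the positive when it lands within about $\lambda^{-1/2}$ of the anchor, and the expected number of such negatives is of order $M\lambda^{-(d-1)/2}$.

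### 3.2 Stability of Anisotropic CL

**Theorem 3.1** (Stable identifiability). *For $d\ge3$ there is a constant $C=C(d,\kappa)$ such that, under Assum. 1,*
$$\operatorname{Err}\le C\bar\varepsilon .$$
*For $d=2$ the same bound holds with $C=C(\kappa,\lambda)$.*

*Proof Sketch (full proof in Appx. C.1).* The chain rule for KL reduces the loss to comparisons between two candidates. These show that $h$ nearly preserves short distances and rarely brings distant points together. As $\bar\varepsilon\to0$ and $\lambda\to\infty$, the weighted embedding converges to a map that neither increases length nor loses volume. A degree argument prevents the target ellipsoid from flattening, and the rigidity of ellipsoids identifies the limit. A positive definite kernel then bounds the Dirichlet energy of the remaining error. This allows us to linearize, and infinitesimal rigidity gives the linear rate. ∎

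**Corollary 3.1** (Block-orthogonal recovery. Proof in Appx. C.2). *Under Assum. 1, let $\Lambda,\hat\Lambda$ be diagonal, and let distinct diagonal entries of $\Lambda$ differ by at least $\gamma\lambda$, where $0<\gamma\le1$. There are a permutation matrix $P$ and an orthogonal matrix $B$ commuting with $\Lambda$ such that $\|h-PBz\|^2\le C\gamma^{-2}\bar\varepsilon$. The constant has the same dependence as in Thm. 3.1.*

Taking $\varepsilon=\tau=0$ gives the theorem of Rusak et al. in every dimension $d\ge2$.

### 3.3 Extending Stability to In-Batch Negatives

A common implementation uses the positives of the other pairs in the batch as negatives. Under anisotropy their law is in general not uniform, so the loss is misspecified. The resulting bias vanishes as the concentration grows.

**Corollary 3.2** (In-batch negatives. Proof in Appx. C.2). *Let $d\ge3$ and assume i) and v)–vii). Let anchors be uniform, let $p(y|z)\propto e^{-|y-z|^2_\Lambda}$, and let the negatives be the positives of $M$ further independent pairs. Then*
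$$\operatorname{Err}\le C(d,\kappa)\big[(1+\lambda^{(d-1)/2}/M)\,\varepsilon+\lambda^{-2}\big].$$

### 3.4 Extending Stability to Wide Encoders

The latent dimension is usually unknown, so let the encoder have $m\ge d$ outputs. The loss does not control outputs of negligible weight. We therefore consider the weighted, centered embedding
$$u=(\hat\Lambda/\lambda)^{1/2}\Big(h-\int h\,d\sigma\Big).$$

**Theorem 3.2** (Wide encoders. Proof in Appx. C.3). *Let $m\ge d\ge2$, and let Assum. 1 hold with $f:\mathcal X\to\mathbb S^{m-1}$ and $\hat\Lambda\in\mathbb R^{m\times m}$. Then*
$$\min\Big\{1,\ \min_{O^\top O=I_d}\|u-O(\Lambda/\lambda)^{1/2}z\|^2\Big\}\le C(d,m,\kappa)\,\lambda\sqrt{\bar\varepsilon}.$$

## 4 ANALYSIS

**The rates are optimal.** Below, $c,C>0$ depend only on $d$ and $\kappa$.

**Theorem 4.1** (Lower bounds. Proof in Appx. D). *For all $\lambda\ge1$ and $M\ge1$:*

1. *For every exact DGP and every $\varepsilon>0$, some model with smooth $h$ and $\hat\Lambda=\Lambda$ satisfies vii) and has $\min_O\|h-Oz\|^2\ge c\min\{1,\bar\varepsilon\}$.*
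2. *For every $\Lambda$ satisfying i) and every $\tau\le1/4$, some instance of Assum. 1 with $\varepsilon=0$ has $\operatorname{Err}\ge c\tau^2$.*
3. *For $d=2$ and the exact DGP with $\Lambda=\lambda I$, some model has $\bar\varepsilon\le C\lambda^{-2}$ and $\operatorname{Err}\ge c$.*
4. *For $m=d+d^2$, the exact DGP with $\Lambda=\lambda I$, and every $t\in(0,1/2]$, some model has $\lambda\sqrt{\bar\varepsilon}\le Ct$, while the left side of Thm. 3.2 is at least $t/4$.*

**Stability requires about $\lambda^{(d-1)/2}$ negatives.** For $d\ge3$ and an exact DGP, the largest error among $\varepsilon$-minimizers is thus
$$\Theta\big(\min\{1,\,(1+\lambda^{(d-1)/2}/M)\,\varepsilon\}\big).$$
Additional negatives improve stability proportionally until $M\asymp\lambda^{(d-1)/2}$, and by at most a constant factor afterwards. Rusak et al. attribute their batch-size observations to augmentation overlap (Wang et al., 2022). Our bounds give the scale at which this effect enters the population loss.

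**Learned weights and extra width have different costs.** On the circle, a round embedding and an ellipse of equal perimeter have the same intrinsic geometry. Learned weights therefore destroy uniform stability for $d=2$, while for $d\ge3$ the intrinsic geometry determines the ellipsoid. Sufficient extra width lets the embedding bend without stretching, which changes the rate from $\bar\varepsilon$ to $\lambda\sqrt{\bar\varepsilon}$.

## 5 CONCLUSION

We have shown that the identifiability of AnInfoNCE is stable under imperfect optimization and misspecification, and we have determined the order of the error in $\varepsilon$, $\tau$, $\lambda$ and $M$. The constant comes from compactness, so its dependence on $d$ and $\kappa$ is not quantified. The results concern the population loss and do not show that an optimizer reaches a given excess. They also do not give $\lambda$-uniform bounds for hard negatives concentrated at scale $\lambda^{-1/2}$.

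## A Contrastive Learning: Excess Loss

Throughout the appendices, put
$$n=d-1,\quad r=\lambda^{-1/2},\quad A=\Lambda/\lambda,\quad \hat A=\hat\Lambda/\lambda,\quad \theta=\min\{1,Mr^n\},\quad \nu=r^{-n}\sigma\otimes\sigma,$$
$$D(z,y)=|z-y|_\Lambda^2,\quad \hat D(z,y)=|h(z)-h(y)|^2_{\hat\Lambda},\quad \Delta=\hat D-D,\quad \zeta=\Delta+b .$$
Let $\rho(t)=\min\{t^2,|t|\}$, so that $\rho(s+t)\le4\rho(s)+4\rho(t)$. We write $\operatorname{dist}$ for geodesic distance. This section allows any encoder width $m\ge d$. Constants $c,C>0$ depend only on $d,m,\kappa$ and their subscripts. We assume $\tau\le1/4$, since our upper bounds are otherwise trivial.

A cap of radius $s$ has measure $\asymp\min\{1,s\}^n$, and $\int e^{-D/4}(1+D)^4\,d\sigma(y)\le Cr^n$. In particular,
$$w(y):=p(y|z)/q(y|z)\asymp r^{-n}e^{-D(z,y)}.$$

As in Rusak et al. (2025, Appx. B), shuffle the candidates into $y_0,\dots,y_M$. The posterior of the index of the positive is $\pi_i\propto w(y_i)$, and the model predicts $\hat\pi_i\propto w(y_i)e^{-\zeta(z,y_i)}$. The loss is their expected cross-entropy. It therefore equals a model-independent constant plus $R=\mathbb E R(z)$, where
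$$R(z)=\frac1{M+1}\int\Big(\sum_iw(y_i)\Big)\mathrm{KL}(\pi\|\hat\pi)\prod_iq(y_i|z)\,d\sigma(y_i).\tag{1}$$

**Lemma A.1.** *If $|\zeta|\le1+D/2$ and $|\zeta|\le t(1+D)^2$, then $R\le C\theta t^2$.*

*Proof.* Let $\pi^s\propto\pi e^{-s\zeta}$. Taylor's formula for the log-normalizer gives
$$\mathrm{KL}(\pi\|\hat\pi)=\int_0^1(1-s)\operatorname{Var}_{\pi^s}(\zeta)\,ds .$$
By symmetry we may take $y_0$ to be the positive. Write $D_i=D(z,y_i)$, and similarly $\zeta_i$. The variance is at most $\sum_{i\ge1}\pi^s_i(\zeta_i-\zeta_0)^2$, and
$$\pi_i^s\le(\pi_i^s/\pi_0^s)^{1/2}\le Ce^{3D_0/4-D_i/4}.$$
Integration gives $R(z)\le CMr^nt^2$.

Next let $p^s\propto pe^{-s\zeta}$, so that $p^s\le Cr^{-n}e^{-D/2}$. The prediction $\hat\pi$ is the posterior when the positive has law $p^1$. The chain rule for the joint law of index and candidates gives
$$R(z)\le\mathrm{KL}(p\|p^1)=\int_0^1(1-s)\operatorname{Var}_{p^s}(\zeta)\,ds\le Ct^2.\qquad∎$$

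The ground truth has $\zeta=b$. By Lem. A.1 and vii), our model therefore has $R\le\varepsilon+C\theta\tau^2$. Hence
$$\eta:=R/\theta+\tau^2\le C\bar\varepsilon .\tag{2}$$

Let $\mathrm{kl}_z(y,y')$ denote $\mathrm{KL}(\pi\|\hat\pi)$ computed for the two candidates $y,y'$ alone.

**Lemma A.2.** *If $\sigma(B)\le Lr^n$, then*
$$R(z)\ge c_L\theta r^{-2n}\iint_{B\times B}e^{-D(z,y)}\,\mathrm{kl}_z(y,y')\,d\sigma(y)\,d\sigma(y').$$

*Proof.* Let $K=\max\{2,\min\{M+1,\lfloor(2\kappa Lr^n)^{-1}\rfloor\}\}$. Then $K-1\ge c_L\theta r^{-n}$ and $(1-q(B|z))^{K-2}\ge1/2$.

Form $\lfloor(M+1)/K\rfloor\ge(M+1)/(2K)$ disjoint groups of $K$ indices. In each group with exactly two candidates in $B$, select those two. The chain rule for KL gives
$$\Big(\sum_iw(y_i)\Big)\mathrm{KL}(\pi\|\hat\pi)\ge\sum_{\text{selected }\{i,j\}}\big(w(y_i)+w(y_j)\big)\,\mathrm{kl}_z(y_i,y_j).$$
Substitution in (1) yields
$$R(z)\ge\frac1{2K}\binom K2\,\frac12\iint_{B\times B}\big(w(y)+w(y')\big)\,\mathrm{kl}_z(y,y')\,q(y|z)q(y'|z)\,d\sigma\,d\sigma .$$
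The lower bounds on $w$ and $q$ finish the proof. ∎

Let $\mathcal I=\{(z,y):D\ge3,\ \hat D\le1\}$ be the set of false neighbors.

**Lemma A.3.** *For every $L\ge1$,*
$$\int_{\operatorname{dist}\le Lr}\rho(\Delta)\,d\nu\le C_L\eta,\qquad \int_{\operatorname{dist}\le Lr}|\Delta|\,d\nu\le C_L(\sqrt\eta+\eta).\tag{3}$$
*Moreover, there is a set $G\subseteq\mathcal Z$ with*
$$\sigma(G^c)+\nu\big(\mathcal I\cap(G\times\mathcal Z)\big)\le C\eta.\tag{4}$$

*Proof.* **Step 1: Differences of errors.** Suppose $y,y'$ are within $2Lr$ of $z$. Their true log-odds are bounded by $C_L$, and the model's log-odds differ from them by $\pm t$, where $t=\zeta(z,y)-\zeta(z,y')$. The binary KL divergence is convex in $t$, vanishes at $0$, and has second derivative at least $c_L$ on $[-1,1]$. Thus $\mathrm{kl}_z(y,y')\ge c_L\rho(t)$.

Draw a uniform center, and then $m+2$ independent uniform points $y_i$ in the cap of radius $Lr$ around it. For distinct $i,j,k$, the triple $(y_i,y_j,y_k)$ has density at most $C_Lr^{-2n}$, and its mutual distances are at most $2Lr$. Write $\Delta_{ij}=\Delta(y_i,y_j)$. Lem. A.2, condition ii) and $|b|\le\tau$ give
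$$\mathbb E\rho(\Delta_{ij}-\Delta_{ik})\le C_L\eta .$$
Since $\Delta$ is symmetric, each $\Delta_{ij}-\Delta_{12}$ with $i\ne j$ is a sum of at most two such differences. It therefore obeys the same bound.

**Step 2: Removing the additive constant.** For a unit vector $\beta$ with $\sum_i\beta_i=0$, we have $\sum_{i\ne j}\beta_i\beta_j=-1$ and
$$\sum_{i\ne j}\beta_i\beta_j\Delta_{ij}=2\Big|\sum_i\beta_iy_i\Big|^2_\Lambda-2\Big|\sum_i\beta_ih(y_i)\Big|^2_{\hat\Lambda}.$$
Both the $y_i$ and the $h(y_i)$ are affinely dependent. We can thus choose $\beta$ to make the right side nonnegative, and also to make it nonpositive. It follows that
$$|\Delta_{12}|\le\sum_{i\ne j}|\Delta_{ij}-\Delta_{12}|,$$
so $\mathbb E\rho(\Delta_{12})\le C_L\eta$.

The density of $(y_1,y_2)$ is at least $c_Lr^{-n}$ where $\operatorname{dist}(y_1,y_2)\le Lr$, since every center within $Lr/2$ of their midpoint contributes. This proves the first bound in (3). The second follows from $|t|\le\rho(t)+\sqrt{\rho(t)}$ and Cauchy–Schwarz.

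**Step 3: False neighbors.** Let $\iota(z)=r^{-n}\sigma\{y:(z,y)\in\mathcal I\}$. Choose a set $F$ of false neighbors of $z$ with measure $r^n\min\{1,\iota(z)\}$. If $D(z,y)\le1$ and $y'\in F$, the true log-odds for $y$ against $y'$ are at least $2-2\tau\ge3/2$. The model's log-odds are at most $1$, so $\mathrm{kl}_z(y,y')\ge c$.

Lem. A.2 with $B=\{D(z,\cdot)\le1\}\cup F$ gives $R(z)\ge c\theta\min\{1,\iota(z)\}$. Integrate this and take $G=\{\iota\le1\}$. ∎

## B Geometric Tools

Let $\psi\not\equiv0$ be a smooth, nonnegative, radially nonincreasing function on $\mathbb R^d$, supported in the ball of radius $1/2$. Define $\phi$ by $\phi(|x|^2)=(\psi*\psi)(x)$. Then $\phi$ is smooth, nonnegative, nonincreasing and supported in $[0,1]$. Also $2d\,\phi'(0)=-\int|\nabla\psi|^2<0$. For every positive definite $B$, the kernel $r^{-n}\phi(|x-x'|_B^2/r^2)$ is positive definite. Its bilinear form on finite measures therefore satisfies
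$$\langle\mu,\mu\rangle\ge2\langle\mu,\mu'\rangle-\langle\mu',\mu'\rangle.\tag{5}$$

**Lemma B.1.** *Let $B$ be symmetric with eigenvalues in $[1/(2\kappa),2\kappa]$, and put $U(x)=r^{-n}\int\phi(|x-y|_B^2/r^2)\,d\sigma(y)$ for $x\in\mathbb R^d$. For $z,z'\in\mathcal Z$,*
$$U(z)+|\nabla U(z)|\le C,\qquad |U(z')-U(z)-\langle\nabla U(z),z'-z\rangle|\le C|z'-z|^2 .$$
*The same holds with $e^{-t}$ in place of $\phi(t)$.*

*Proof.* The bound on $U$ is immediate. We have $\nabla U(z)=r^{-n-1}\int F(\xi)\,d\sigma(y)$, where $\xi=(z-y)/r$ and $F(\xi)=2\phi'(|\xi|_B^2)B\xi$ is odd. The reflection $y\mapsto2\langle z,y\rangle z-y$ preserves $\sigma$. It replaces $\xi$ by a vector $\xi^*$ with $|\xi^*|=|\xi|$ and $|\xi+\xi^*|=r|\xi|^2$. Hence $|F(\xi)+F(\xi^*)|\le Cr|\xi|^2e^{-c|\xi|^2}$, which gives $|\nabla U(z)|\le C$.

Write $z'=e^{tW}z$, where $W$ generates a unit-speed planar rotation and $t=\operatorname{dist}(z,z')$. By rotation invariance, $U(e^{tW}z)$ equals $U(z)$ computed with $e^{-tW}Be^{tW}$ in place of $B$. Differentiating under the integral shows that its second derivative in $t$ is bounded by $C$. Since $z'-z=tWz+O(t^2)$, the claim follows. ∎

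Fix $t_0\in(0,1]$ with $-\phi'\ge c$ on $[0,2\kappa t_0^2]$. Give $T=\{(z,\xi):z\in\mathcal Z,\ \xi\perp z,\ |\xi|\le t_0\}$ its uniform probability measure, and put
$$\nabla_rv(z,\xi)=\big(v(\exp_zr\xi)-v(z)\big)/r .$$
The law of $(z,\exp_zr\xi)$ is comparable to $\nu$ restricted to $\{\operatorname{dist}\le t_0r\}$. The next lemma is a version of the compactness theorem of Bourgain et al. (2001).

**Lemma B.2.** *Let $r_j\to0$, and suppose that the means of $v_j\in L^2(\sigma)$ and the norms $\|\nabla_{r_j}v_j\|$ are bounded. Along a subsequence, $v_j\to v\in H^1$ in $L^2$, and $\nabla_{r_j}v_j\rightharpoonup dv(z)\xi$ weakly in $L^2(T)$.*

*Proof.* Average $v_j$ against a smooth rotation-invariant probability kernel supported within distance $t_0r_j$, of size $O(r_j^{-n})$ and with gradient $O(r_j^{-n-1})$. Call the result $\tilde v_j$. The gradient of the kernel integrates to zero, so Cauchy–Schwarz gives
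$$\|\tilde v_j-v_j\|\le Cr_j\|\nabla_{r_j}v_j\|,\qquad\|d\tilde v_j\|\le C\|\nabla_{r_j}v_j\| .$$
The Poincaré inequality and Rellich's theorem give the first claim.

The geodesic flow $\Phi_t$ preserves $T$ and its measure. For a smooth test function $\chi$ on $T$,
$$\int\chi\,\nabla_{r_j}v_j=\int v_j\,\frac{\chi\circ\Phi_{-r_j}-\chi}{r_j}\longrightarrow\int\chi\;dv(z)\xi ,$$
where the limit is evaluated by integration by parts. This identifies the weak limit. ∎

The next lemma is a form of Lipschitz–volume rigidity (Besson et al., 1995; Burago and Ivanov, 2010). We write $u_\#$ for the pushforward of a measure.

**Lemma B.3.** *Let $u$ be a locally 1-Lipschitz map between Riemannian $n$-manifolds without boundary, with $u_\#\mathrm{vol}\le\mathrm{vol}$. Then $u$ is a smooth local isometry.*

*Proof.* Take $z,y$ near a given point. Put $s=\operatorname{dist}(z,y)/2$ and $t=\operatorname{dist}(u(z),u(y))\le2s$. The disjoint open $s$-balls around $z$ and $y$ map into one ball of radius $s+t$. Thus $2s^n\le(1+o(1))(s+t)^n$ as $s\to0$, so $u$ is locally bi-Lipschitz. By invariance of domain it is open.

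The area formula shows that its absolute Jacobian is at least $1$ almost everywhere. Its singular values are at most $1$, so $du$ is an isometry almost everywhere. The same holds for its Lipschitz local inverses, which are therefore locally 1-Lipschitz. Hence $u$ preserves distances locally, and such maps are smooth by the Myers–Steenrod theorem. ∎

We use the following classical theorem. It is due to Cohn-Vossen (together with Hadamard's convexity theorem) for $d=3$, and to Beez and Killing for $d\ge4$; see Spivak (1999, Vol. V, Ch. 12).

**Theorem B.1** (Rigidity of ellipsoids). *For $d\ge3$, every smooth isometric immersion into $\mathbb R^d$ of a nondegenerate ellipsoid in $\mathbb R^d$ is the restriction of a Euclidean isometry.*

Its infinitesimal counterpart is also classical. We prove it in the regularity that we need.

**Lemma B.4.** *Let $d\ge3$, and let $w\in H^1(\mathcal Z;\mathbb R^d)$ satisfy $\langle\xi,dw(z)\xi\rangle=0$ for almost every $(z,\xi)\in T$. Then $w(z)=Wz+a$ with $W$ skew-symmetric.*

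*Proof.* Write $w=w_0+\varphi z$ with $w_0$ tangent. The symmetric part of the covariant derivative $\nabla w_0$ is $-\varphi I$, so $\operatorname{div}w_0=-n\varphi$. Let $\mathsf L$ be the spherical Laplacian. For smooth $\chi$ we have $\operatorname{div}\nabla^2\chi=\nabla(\mathsf L\chi+(n-1)\chi)$. Two integrations by parts give
$$-\int\varphi\,\mathsf L\chi=\int\langle\nabla^2\chi,\nabla w_0\rangle=-n\int\varphi\,\big(\mathsf L\chi+(n-1)\chi\big).$$
Thus $(n-1)(\mathsf L+n)\varphi=0$, and $\varphi=\langle a,z\rangle$ for some $a$. Now $w-a$ is a tangent Killing field. Mollifying over rotations approximates it by smooth Killing fields. These form the finite-dimensional, hence closed, space of maps $Wz$ with $W$ skew-symmetric. ∎

## C Stability Theory

### C.1 Stability of Anisotropic CL

*Proof of Thm. 3.1.* Let $\delta^2$ denote the inner minimum in the definition of $\operatorname{Err}$. Suppose the theorem fails for some $d,\kappa$. By (2) and $\operatorname{Err}\le\min\{1,\delta^2\}$, there is a sequence of instances with
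$$\delta_j>0,\qquad\eta_j\to0,\qquad\eta_j/\delta_j^2\to0.\tag{6}$$
We pass to subsequences freely. Assume that $A_j\to A$, and that either $\inf r_j>0$ or $r_j\to0$. For $d=2$ the value of $\lambda$ is fixed, so only the first case occurs. In that case, constants may also depend on $\inf r_j$.

Write $u_j=\hat A_j^{1/2}h_j-a_j$, with $a_j$ chosen so that $\int u_j\,d\sigma=0$. This map takes values in the ellipsoid $\Sigma_j=\{Q_j=0\}$, where
$$Q_j(x)=s_j\big(|x+a_j|^2_{\hat A_j^{-1}}-1\big)$$
and $s_j>0$ normalizes the coefficient vector of $Q_j$. We may assume that $Q_j\to Q$, a nonzero convex polynomial of degree at most two.

Steps 1–3 show that
$$u_j\to OA^{1/2}z\quad\text{in }L^1,\text{ for some orthogonal }O.\tag{7}$$
Step 4 deduces $\delta_j\to0$, and Steps 5–7 contradict (6).

**Step 1: The limit when $\inf r_j>0$.** Here (3) covers all pairs, so $\|\Delta_j\|_{L^1}\to0$. We use the double centering of classical multidimensional scaling. Centering $-r_j^2\Delta_j/2$ in both variables gives
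$$\Gamma_j(z,y)=\langle u_j(z),u_j(y)\rangle-\langle z,A_jy\rangle .$$
Thus $\|\Gamma_j\|_{L^k}\le2\|\Delta_j\|_{L^k}$ for $k=1,2$. With $H_j=d\int u_j(y)y^\top d\sigma$,
$$d\int\Gamma_j(z,y)\,y\,d\sigma(y)=H_j^\top u_j(z)-A_jz,\qquad d^2\iint\Gamma_j(z,y)\,yz^\top d\sigma\,d\sigma=H_j^\top H_j-A_j .$$
The second identity shows that $H_j^{-1}$ exists and is bounded for large $j$. Together, the identities then give $\|u_j-H_jz\|_{L^k}\le C\|\Delta_j\|_{L^k}$. If $O_j$ is the orthogonal polar factor of $H_j$, we obtain
$$\|u_j-O_jA_j^{1/2}z\|_{L^k}\le C\|\Delta_j\|_{L^k},\qquad k=1,2.\tag{8}$$
This proves (7) in the first case.

**Step 2: Length and volume when $r_j\to0$.** Let $X$ be $\mathcal Z$ with the Riemannian metric $|\xi|_A^2$. It is isometric to the ellipsoid $A^{1/2}\mathcal Z$. Write $\mathrm{vol}=J\sigma$ for its volume measure.

By (3), $|\nabla_{r_j}u_j|^2\to|\xi|_A^2$ in $L^1(T)$. Lem. B.2 gives $u_j\to u$ in $L^2$. Weak lower semicontinuity on each measurable subset of $T$ gives $|du(z)\xi|\le|\xi|_A$ almost everywhere. Hence $u:X\to\mathbb R^d$ is 1-Lipschitz, and $Q\circ u=0$.

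Let $N_j$ be the outer unit normal of $\Sigma_j$. For a unit vector $e$, let $P_e$ be the projection onto $e^\perp$, and let $\mathrm{Leb}$ be $n$-dimensional Lebesgue measure there. We claim that, for $\alpha\in(0,1]$ and compact $Y\subset e^\perp$,
$$\limsup_j\mathrm{vol}\{z:\langle N_j(u_j(z)),e\rangle\ge\alpha,\ P_eu_j(z)\in Y\}\le\alpha^{-n}\,\mathrm{Leb}(Y).\tag{9}$$

Let $F_j$ be the intersection of this set with the set $G_j$ from (4). It suffices to bound $\mathrm{vol}(F_j)$. Put
$$I_j=\int_{F_j\times F_j}J(z)J(y)\,\phi(\hat D_j)\,d\nu_j,\qquad c_\phi=\int_{\mathbb R^n}\phi(|\xi|^2)\,d\xi .$$
Pointwise, $\phi(\hat D)\le\phi(D)+C|\Delta|1_{\{D<3\}}+C1_{\mathcal I}$. Rescaling local coordinates shows that $r_j^{-n}\int\phi(D_j(z,y))\,d\sigma(y)\to c_\phi/J(z)$ boundedly. Using (3), (4) and $2J(z)J(y)\le J(z)^2+J(y)^2$, we get
$$I_j\le c_\phi\mathrm{vol}(F_j)+o(1).$$

For a lower bound, take $x,x'\in u_j(F_j)$, ordered so that $x'-x=te+\xi$ with $t\ge0$ and $\xi\perp e$. Convexity gives
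$$0\ge\langle N_j(x),x'-x\rangle\ge\alpha t-\sqrt{1-\alpha^2}\,|\xi| ,$$
so $|x'-x|\le|\xi|/\alpha$. Since $\phi$ is nonincreasing, $I_j\ge\langle\mu_j,\mu_j\rangle$, where $\mu_j=(\alpha^{-1}P_eu_j)_\#(\mathrm{vol}|_{F_j})$ and the kernel has $B=I$. Apply (5) with $\mu'$ equal to Lebesgue measure on the $r_j$-neighborhood $Y_j$ of $Y/\alpha$ in $e^\perp$. This gives
$$I_j\ge2c_\phi\mathrm{vol}(F_j)-c_\phi\mathrm{Leb}(Y_j).$$
Since $\mathrm{Leb}(Y_j)\to\alpha^{-n}\mathrm{Leb}(Y)$, the two bounds prove (9).

**Step 3: The limit when $r_j\to0$.** The measures $(u_j)_\#\mathrm{vol}$ converge weakly to $\mu=u_\#\mathrm{vol}$.

*The case $Q\ge0$ is impossible.* In this case $\{Q=0\}$ is a proper affine subspace. Since $u$ has mean zero, $u(X)\subset e^\perp$ for some unit vector $e$. Fix $\alpha<1$ and an orthonormal basis $e_1,\dots,e_n$ of $e^\perp$.

If $|\langle N_j,e\rangle|<\alpha$, then $\langle N_j,\pm e_i\rangle\ge\sqrt{(1-\alpha^2)/n}$ for some $i$ and some sign. For every $t>0$, outside a set of vanishing volume, $u_j$ lies in a box of thickness $t$ in direction $e$ and of fixed size in the other directions. The projection of this box along $e_i$ has measure $O(t)$. Applying (9) to the vectors $\pm e_i$ and letting $t\to0$ shows that
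$$\mathrm{vol}\{|\langle N_j(u_j),e\rangle|<\alpha\}\to0 .$$
Now apply (9) to $\pm e$ and to balls in $e^\perp$, and let $\alpha\to1$. We obtain
$$\mu\le2\,\mathrm{Leb}\quad\text{on }e^\perp.$$

In particular, $u(X)$ has positive measure. By Rademacher's theorem and the area formula, there is an $x\in u(X)$ such that $du$ exists and is invertible at every preimage of $x$. These preimages are isolated, hence finite in number, and each has local degree $\pm1$. The local degrees sum to zero, because a map from a sphere into $\mathbb R^n$ has degree zero. Thus there are two distinct preimages $z,z'$.

Take disjoint open neighborhoods $V\ni z$ and $V'\ni z'$. The nonzero local degree at $z'$ implies that $u(V')$ contains a ball around $x$. Since $u$ is 1-Lipschitz, $u_\#(\mathrm{vol}|_{V'})\ge\mathrm{Leb}$ on that ball. Shrink $V$ so that it maps into the ball. Then $u_\#(\mathrm{vol}|_V)\le\mathrm{Leb}$, and Lem. B.3 shows that $V$ is flat. This is impossible, because an ellipsoid of dimension $n\ge2$ has positive sectional curvature.

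*Therefore $Q$ takes a negative value.* By convexity, $\nabla Q\ne0$ on $\Sigma=\{Q=0\}$. Thus $\Sigma$ is a smooth hypersurface, and $N_j=\nabla Q_j/|\nabla Q_j|$ converges uniformly near each $x\in\Sigma$. Apply (9) with $e=\nabla Q(x)/|\nabla Q(x)|$. For every $\alpha<1$ and all sufficiently small $s$, the open $s$-ball around $x$ has $\mu$-measure at most $\alpha^{-n}$ times the volume of an $s$-ball in $\mathbb R^n$.

By differentiation of measures, $\mu$ is at most the surface measure of $\Sigma$. The map $u:X\to\Sigma$ does not increase lengths, so by Lem. B.3 it is a smooth isometric immersion. Thm. B.1 and the zero mean of $u$ give (7).

**Step 4: Convergence of the weights and the encoder.** By (7), $Q$ vanishes on $OA^{1/2}\mathcal Z$. Hence $Q(x)=s(|x|^2_{OA^{-1}O^\top}-1)$ for some $s>0$. Comparing the quadratic, linear and constant coefficients of $Q_j$ and $Q$, in that order, gives
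$$s_j\hat A_j^{-1}\to sOA^{-1}O^\top,\qquad a_j\to0,\qquad s_j\to s .$$
Thus $\hat A_j\to OAO^\top$ and $h_j\to Oz$ in $L^1$. Since $h_j$ is bounded, it also converges in $L^2$. Therefore $\delta_j\to0$.

**Step 5: The contradiction when $\inf r_j>0$.** The functions $\Delta_j$ are now uniformly bounded, so (3) gives $\|\Delta_j\|^2\le C\eta_j$. By (8),
$$\|h_j-B_jz-a_j'\|\le C\sqrt{\eta_j},\qquad B_j=\hat A_j^{-1/2}O_jA_j^{1/2},\quad a_j'=\hat A_j^{-1/2}a_j .$$
Here $B_j$, $B_j^{-1}$ and $a_j'$ are bounded, and $B_j^\top\hat A_jB_j=A_j$. Since $|h_j|=1$, the polynomial $|B_jz+a_j'|^2-1$ has $L^1$ norm $O(\sqrt{\eta_j})$. Its odd part gives $|a_j'|=O(\sqrt{\eta_j})$, and its even part then gives $|B_j^\top B_j-I|=O(\sqrt{\eta_j})$. Testing with the polar factor of $B_j$ shows that $\delta_j^2\le C\eta_j$, contrary to (6).

**Step 6: An energy estimate when $r_j\to0$.** Replacing $(h,\hat A)$ by $(O^\top h,O^\top\hat AO)$ leaves $\hat D$ unchanged. We may thus assume that $O=I$ attains the minimum defining $\delta_j$. Fix a large $j$ and omit the index. Put
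$$v=h-\mathrm{id},\qquad E=\hat A-A,\qquad\text{so that}\quad\delta^2=\|v\|^2+|E|^2 .$$
We claim that
$$\|\nabla_rv\|^2\le C(\eta+\delta^2).\tag{10}$$

Let $\tilde D=|z-y|^2_{\hat A}/r^2$. Then $|\tilde D-D|\le\kappa|E|D\le D/2$. Consider
$$S=\int\Big[\phi(\hat D)1_{G\times G}-\phi(\tilde D)-\phi'(\tilde D)(\hat D-\tilde D)\Big]d\nu .$$
Where $D<3$, Taylor's theorem bounds the integrand above by $C\rho(\hat D-\tilde D)\le C\rho(\Delta)+C|E|^2$. Where $D\ge3$, we have $\tilde D>1$, so the integrand is at most $C1_{\mathcal I\cap(G\times\mathcal Z)}$. By (3) and (4),
$$S\le C(\eta+|E|^2).$$

Let $U$ be as in Lem. B.1 with $B=\hat A$. Then $\int\phi(\tilde D)\,d\nu=\int U\,d\sigma$. Applying (5) to $h_\#(\sigma|_G)$ and $\sigma$ gives
$$\int_{G\times G}\phi(\hat D)\,d\nu\ge2\int_GU(h)\,d\sigma-\int U\,d\sigma .$$
Furthermore,
$$r^2(\hat D-\tilde D)=2\langle\hat A(z-y),v(z)-v(y)\rangle+|v(z)-v(y)|^2_{\hat A}.$$
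By symmetry in $z$ and $y$, the first term contributes $2\int\langle\nabla U,v\rangle\,d\sigma$ to $\int\phi'(\tilde D)(\hat D-\tilde D)\,d\nu$. Consequently,
$$S\ge2\int\big[U(h)-U-\langle\nabla U,v\rangle\big]d\sigma-C\sigma(G^c)+\int-\phi'(\tilde D)\,\frac{|v(z)-v(y)|_{\hat A}^2}{r^2}\,d\nu .$$
Lem. B.1 bounds the first term below by $-C\|v\|^2$. The last term is at least $c\|\nabla_rv\|^2$ by the choice of $t_0$. Together with (4) and the upper bound on $S$, this proves (10).

**Step 7: Linearization.** By (6), (10) and Lem. B.2, we may assume that
$$v_j/\delta_j\to V\in H^1\ \text{ in }L^2,\qquad \nabla_{r_j}v_j/\delta_j\rightharpoonup dV\xi,\qquad E_j/\delta_j\to E_*.$$
The identity $\langle v_j,z\rangle=-|v_j|^2/2$ shows that $V$ is tangent.

Put $\xi_j=\nabla_{r_j}\mathrm{id}$, which converges uniformly to $\xi$. On $T$,
$$\Delta_j(z,\exp_zr_j\xi)=\langle\xi_j,E_j\xi_j\rangle+2\langle\hat A_j\xi_j,\nabla_{r_j}v_j\rangle+|\nabla_{r_j}v_j|^2_{\hat A_j}.$$
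Divide by $\delta_j$. The left side tends to zero in $L^1$ by (3) and (6), and the last term does so by (10). In the limit,
$$\langle\xi,E_*\xi\rangle+2\langle A\xi,dV\xi\rangle=0 .$$

Lem. B.4 applies to $2AV+E_*z$ and shows that $V$ is affine. An affine tangent field has the form $V=\Omega z$ with $\Omega$ skew-symmetric. The lemma also shows that $2A\Omega+E_*$ is skew-symmetric, so $E_*+A\Omega-\Omega A=0$. For $O_j=e^{\delta_j\Omega}$, we conclude that
$$\|h_j-O_jz\|+|O_j^\top\hat A_jO_j-A_j|=o(\delta_j).$$
This contradicts the definition of $\delta_j>0$ as a minimum. ∎

### C.2 Block Structure and In-Batch Negatives

*Proof of Cor. 3.1.* If $\operatorname{Err}=1$, the claim follows from Thm. 3.1 and $\|h-z\|^2\le4$. Otherwise $\delta^2=\operatorname{Err}$; let $O$ attain the minimum.

The Hoffman–Wielandt inequality bounds the distance between the ordered spectra of two symmetric matrices by their Frobenius distance. It gives a permutation matrix $P$ with $|P^\top\hat AP-A|\le\delta$. For $O'=P^\top O$, we obtain $|AO'-O'A|\le2\delta$. The entries of $O'$ outside the eigenspace blocks of $A$ thus have total norm at most $2\delta/\gamma$. Replace each diagonal block by a nearest orthogonal matrix to obtain $B$. Then $|O'-B|\le4\delta/\gamma$, and $\|h-PBz\|\le5\delta/\gamma$. ∎

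*Proof of Cor. 3.2.* Let $U(z)=r^{-n}\int e^{-D(z,y)}d\sigma(y)\asymp1$. The negatives have density $q(y)=r^{-n}\int e^{-D(z,y)}U(z)^{-1}d\sigma(z)\asymp1$, and
$$q(y)-1=r^{-n}\int e^{-D(z,y)}\big(U(z)^{-1}-U(y)^{-1}\big)\,d\sigma(z).$$
By Lem. B.1, the difference in parentheses is $\langle a_y,z-y\rangle+O(|z-y|^2)$ with $|a_y|\le C$. The same lemma gives
$$r^{-n}\int e^{-D(z,y)}(z-y)\,d\sigma(z)=\tfrac12r^2A^{-1}\nabla U(y)=O(r^2).$$
Hence $q=1+O(1/\lambda)$. Apply Thm. 3.1 with an enlarged $\kappa$, with $b=-\ln q$, and with $\tau\le C/\lambda$. ∎

### C.3 Stability of Wide Encoders

*Proof of Thm. 3.2.* We use a positive semidefinite stress, in the sense of Connelly (1982). By (2), we may assume $\lambda\sqrt\eta\le1$. Write $u=Hz+u^\perp$, where $u^\perp$ consists of the spherical harmonics of degree at least two.

**Step 1: The nonlinear part.** Let $\mathsf Kv(z)$ be the average of $v(\exp_zr\xi)$ over $|\xi|\le t_0$. This self-adjoint operator commutes with rotations, so it acts on harmonics of degree $\ell$ by a scalar $1-r^2s_\ell$. Moreover, $\frac12\|\nabla_rv\|^2=\sum_\ell s_\ell\|v_\ell\|^2$.

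Define $c_0>0$ by $\frac12\|dv\,\xi\|_{L^2(T)}^2=c_0\|dv\|^2$. As $r\to0$, we have $s_1\to c_0(d-1)$. Functions orthogonal to the affine functions satisfy $\|dv\|^2\ge2d\|v\|^2$. Lem. B.2 and lower semicontinuity therefore give
$$\liminf_{r\to0}\ \inf_{\ell\ge2}s_\ell\ge2dc_0 .$$
Hence there is an $r_0>0$ such that $s_\ell-s_1\ge c$ for all $\ell\ge2$ and $r\le r_0$.

For such $r$, put $\mathsf S=r^{-4}(I-\mathsf K)(I-\mathsf K-r^2s_1I)$. Its eigenvalues are $s_\ell(s_\ell-s_1)$, so it annihilates affine functions. It is a multiple of the identity plus an integral operator, whose symmetric kernel satisfies $|\omega|\le Cr^{-n-4}1_{\{\operatorname{dist}\le2r\}}$. Since $\mathsf S$ annihilates constants,
$$\langle v,\mathsf Sv\rangle=-\tfrac12\iint\omega(z,y)\,|v(z)-v(y)|^2\,d\sigma\,d\sigma .$$
Apply this to $u$ and to $A^{1/2}z$, subtract, and use (3):
$$\|u^\perp\|^2+\|\nabla_ru^\perp\|^2\le C\langle u,\mathsf Su\rangle\le Cr^2\iint|\omega\Delta|\,d\sigma\,d\sigma\le C\lambda\sqrt\eta .$$
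For $r>r_0$, the same argument works with $\mathsf S$ the projection onto degrees at least two, whose kernel is $\omega=-1-d\langle z,y\rangle$.

**Step 2: The linear part.** With $\xi_r=\nabla_r\mathrm{id}$, we have on $T$
$$\langle\xi_r,(H^\top H-A)\xi_r\rangle=\Delta-2\langle\nabla_ru,\nabla_ru^\perp\rangle+|\nabla_ru^\perp|^2 .$$
By (3), $\|\nabla_ru\|\le C$, so the right side has $L^1$ norm at most $C(\lambda\sqrt\eta)^{1/2}$. The law of $\xi_r$ is rotation invariant, with second moment at least $c$. Hence $|H^\top H-A|^2\le C\lambda\sqrt\eta$. A polar decomposition $H=O(H^\top H)^{1/2}$ then gives $|H-OA^{1/2}|^2\le C\lambda\sqrt\eta$. Combine this with Step 1 and (2). ∎

## D Lower Bounds

*Proof of Thm. 4.1.* For an exact DGP, $R$ is the excess loss and $\zeta=\Delta$. Also $1/\theta\asymp1+\lambda^{n/2}/M$. Every $h$ below is realized by $f=h\circ g^{-1}$.

**Part 1.** For a unit vector $e$ and small $t>0$, take $h(z)=(z+te)/|z+te|$ and $\hat\Lambda=\Lambda$. The map $h-\mathrm{id}$ is $Ct$-Lipschitz, so $|\Delta|\le CtD$. Lem. A.1 gives $R\le C\theta t^2$. On the other hand,
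$$\int h\,d\sigma=t(1-1/d)e+O(t^2),$$
whereas every $Oz$ has mean zero. Thus $\|h-Oz\|\ge ct$. Choose $t$ to be a small constant times $\min\{1,\sqrt{\varepsilon/\theta}\}$.

**Part 2.** Take uniform anchors and negatives. For $L\ge1$, put $t=\tau/L$ and $b=-t\min\{D,L\}$. The model $h=\mathrm{id}$, $\hat\Lambda=(1+t)\Lambda$ has $\zeta=t(D-L)_+\le tD^2/L$. By Lem. A.1, it has $R\le C\theta t^2/L^2$.

The ground truth has $\zeta=-tD$ on $B=\{D(z,\cdot)\le1\}$. For a small constant $c_1$, both $\{D\le c_1\}$ and $\{2c_1\le D\le1\}$ have measure at least $cr^n$. Lem. A.2 and the bound on $\mathrm{kl}_z$ in Step 1 of Lem. A.3 show that the ground truth has $R\ge c\theta t^2$, with $c$ independent of $L$.

For a large constant $L$, the first model therefore satisfies vii) with $\varepsilon=0$. It has $|O^\top\hat AO-A|\ge t|A|$ for every $O$, so $\operatorname{Err}\ge c\tau^2$.

**Part 3.** Fix a nonscalar diagonal $\hat A$ close to $I$ such that the ellipse $\hat A^{1/2}\mathbb S^1$ has perimeter $2\pi$. Let $\hat A^{1/2}h$ be an arclength parametrization of this ellipse that is $C^1$-close to the identity. Then $|\Delta|\le D/2$.

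On both curves, an arc of length $s$ has squared chord length $s^2+O(s^4)$. Thus $|\Delta|\le CD^2/\lambda$, and Lem. A.1 gives $R\le C\theta\lambda^{-2}$. Yet $\operatorname{Err}\ge\min\{1,|\hat A-I|^2\}$, independently of $\lambda$.

**Part 4.** Take $h(z)=(z,zz^\top)/\sqrt2$ and $\hat\Lambda=\lambda\operatorname{diag}(2(1-t)I_d,\,tI_{d^2})$. The identity
$$|zz^\top-yy^\top|^2=2|z-y|^2-\tfrac12|z-y|^4$$
gives $\Delta=-tD^2/(4\lambda)$ and $|\Delta|\le D/2$. By Lem. A.1, $R\le C\theta t^2/\lambda^2$. The component of $u$ orthogonal to all linear functions is $(0,\sqrt{t/2}\,(zz^\top-I/d))$. Its squared norm is $\frac t2(1-1/d)\ge t/4$. ∎
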